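# Polynomial-Time Adaptation to Convex, Linearly Parameterized Objectives from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In objective adaptation, a learner uses preferences between hypotheses to find out how $K$ element objectives should be weighted. We study the case in which the true objective is an unknown linear combination of the element objectives, and we measure regret in that objective. Retraining with adapted nonnegative weights can then need $e^{\Omega(K)}$ trainings, even for linear element objectives. Standard linear bandit methods avoid this by exploring with signed weights, which makes training nonconvex.

We show that convexity of the true objective alone is enough for efficient learning. Assume Lipschitz element objectives with derivative access, a bounded convex hypothesis set with projections, a true objective of range at most one, and logistic preferences. For every fixed $\gamma\in(0,1]$, our algorithm runs in polynomial time and has regret $\tilde O(K^{2+\gamma}\sqrt T)$, independent of the dimension of the hypotheses. The element objectives may be nonconvex, the true weights may be negative, and the task may change adversarially between rounds. The main tool is a coupled gradient descent on a tree of hypotheses. It solves the nonconvex optimistic planning problem after the confidence width is enlarged by a factor $\tilde O(K^{1+\gamma})$.

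## 1 Introduction

The measure by which a learned hypothesis is judged is often unavailable to the training algorithm. It may exist only in the mind of a user, who can compare two hypotheses but cannot write down a loss. Ding and Zhou [2018] proposed to learn the objective from such comparisons. Given element objectives $\ell=(l^1,\dots,l^K)$, their learner trains a hypothesis under

$$L^{\mathbf w}(h)=\sum_{i=1}^K w^i l^i(h), \tag{1}$$

asks whether it is better than the previous one, and updates $\mathbf w$. The weights are kept nonnegative so that training stays convex. Their regret bound assumes that the value of the trained hypothesis is a linear function of $\mathbf w$.

The purpose of objective adaptation suggests another model: the true objective is $L^{\mathbf w_*}$ for an unknown $\mathbf w_*$, and the user compares hypotheses by it. The value of a weight vector $\mathbf w$ is then $-L^{\mathbf w_*}(\arg\min L^{\mathbf w})$, which need not even be continuous in $\mathbf w$. Statistically this is a $K$-dimensional linear bandit with features $\ell(h)$. Computationally it would be a convex problem if $\mathbf w_*$ were known. We ask whether one algorithm can benefit from both facts.

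There are two obstacles. First, the hypotheses obtained from nonnegative weights may reveal nothing about $\mathbf w_*$. Second, the usual ways of exploring, by optimism or by perturbing $\mathbf w$, require global minimization of nonconvex functions of $h$. Treating the task as a convex bandit in $h\in\mathbb R^d$ avoids both obstacles, but the regret then grows polynomially with $d$.

We prove three results, under the assumptions stated in Section 3.

- **Efficient adaptation (Theorem 1).** If $L^{\mathbf w_*}$ is convex, regret $\tilde O(K^{2+\gamma}\sqrt T)$ is attainable in polynomial time for every fixed $\gamma\in(0,1]$. The regret does not depend on $d$ and is polylogarithmic in the Lipschitz constant. No other combination of the element objectives has to be convex.
- **Efficient optimism (Theorem 2).** Suppose a confidence ellipsoid of weights contains one whose objective is convex. Without knowing which one, polynomially many gradient steps find a hypothesis that is optimistic for it, once the ellipsoid is enlarged by a factor $\tilde O(K^{1+\gamma})$.
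- **Failure of reweighting (Theorem 3).** A learner that obtains hypotheses only by minimizing monotone convex scalarizations and merging the results needs $e^{\Omega(K)}$ trainings on some instances.

To our knowledge, no polynomial-time algorithm with regret $\mathrm{poly}(K)\sqrt T$ independent of $d$ was known, even for one fixed task with convex element objectives and nonnegative true weights.

## 2 Related Work

Jiang et al. [2020] model a black-box metric as an unknown monotone function of $K$ convex surrogates. Their class is not restricted to linear combinations, and they prove convergence to approximate stationary points under smoothness assumptions. The closest work in aim is that of Dong, Yang and Ma [2021], who obtain regret independent of the action dimension for general model classes. They assume smooth, deterministic rewards, and each of their steps maximizes a model reward. In their concave examples the global regret is of order $T^{7/8}$ or $T^{15/16}$. We treat linear model classes only, but allow noisy one-bit feedback and obtain $\sqrt T$ using only derivatives and projections.

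With unlimited computation, optimism gives regret $\tilde O(K\sqrt T)$ [Dani et al., 2008; Filippi et al., 2010; Abbasi-Yadkori et al., 2011]. Its planning step is NP-hard in general [Dani et al., 2008], although special cases such as ellipsoidal action sets are tractable [Zhang, Hadiji and Combes, 2025]. Thompson sampling [Abeille and Lazaric, 2017] needs only linear optimization over the features. Gopalan [2026] attains $O(K\sqrt T)$ on a fixed action set with one such call per round. In our setting that call minimizes $L^{\mathbf w}$ for a signed $\mathbf w$. This includes indefinite quadratic programming, even when every $l^i$ is convex.

The $\sqrt T$ bounds for convex bandits depend polynomially on $d$ [Agarwal et al., 2011; Bubeck, Lee and Eldan, 2017; Fokkema et al., 2024; Bakhtiari et al., 2026], as do those for continuous dueling bandits [Kumagai, 2017]. One could also regard the estimated objective as an approximately convex black box. The perturbation that black-box methods tolerate, however, shrinks polynomially with $d$ [Risteski and Li, 2016].

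Several of our ingredients are borrowed. The statistical analysis in Section 3 is standard. Section 4 uses online gradient descent [Zinkevich, 2003], integration by parts under random smoothing [Flaxman et al., 2005], and separate learners for magnitude and direction [Cutkosky and Orabona, 2018]. Replacing an ellipsoid by $2K$ signed directions goes back to Dani et al. [2008]. The tree coupling and its analysis are new, as far as we know.

## 3 Dueling Bandit Learning with a Convex True Objective

Norms are Euclidean or operator norms, and $\|x\|_V^2=x^\top Vx$. A *task* consists of a nonempty compact convex set $\mathcal H\subset\mathbb R^d$ of diameter at most 1 and a map $\ell:\mathcal H\to\mathbb R^K$. The learner can project onto $\mathcal H$. It can also evaluate $\ell(h)$ and a Borel matrix-valued derivative $\nabla\ell(h)$, where $\|\nabla \ell(h)\|\le G$ and $G\ge1$. Running time counts these operations and real arithmetic.

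The true objective is $f=L^{\mathbf w_*}$, with $\nabla f=\mathbf w_*^\top\nabla\ell$. We assume $\|\mathbf w_*\|\le1$ and $\max f-\min f\le 1$. For all $h,h'\in\mathcal H$ we also assume

$$\ell(h')-\ell(h)=\int_0^1\nabla\ell\big(h+s(h'-h)\big)(h'-h)\,ds, \tag{A1}$$

$$f(h')\ge f(h)+\nabla f(h)(h'-h). \tag{A2}$$

Both conditions hold in either of the following cases.

- $\ell$ is continuously differentiable and $f$ is convex.
- Every $l^i$ is convex, possibly nonsmooth, the rows of $\nabla \ell$ are subgradients, and $\mathbf w_*\ge0$.

A regularizer can be included as one more element objective.

In round $t$, the environment uses the history to choose a task $(\mathcal H_t,\ell_t)$ and a baseline $h_t'\in\mathcal H_t$. All tasks satisfy the assumptions with the same $\mathbf w_*$, and we write $f_t=\mathbf w_*^\top\ell_t$. The learner submits $h_t\in\mathcal H_t$ and receives $r_t\in\{0,1\}$. Conditionally on everything before the answer,

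$$\Big|\Pr(r_t=1)-\mu\big(f_t(h_t')-f_t(h_t)\big)\Big|\le\zeta,\qquad \mu(x)=\frac1{1+e^{-x}}.$$

Here $\zeta\in[0,1]$ is known, and $\zeta=0$ is the logistic model. The regret is

$$\Delta_T=\sum_{t=1}^T\Big(f_t(h_t)-\min_{\mathcal H_t}f_t\Big).$$

The comparison protocol of Ding and Zhou is the case of a fixed task with $h_t'=h_{t-1}$.

To estimate $\mathbf w_*$, put $x_t=\ell_t(h_t')-\ell_t(h_t)$ and $V_t=I+\sum_{j<t}x_jx_j^\top$. Let $\tilde\mu$ equal $\mu$ on $[-1,1]$ and continue linearly with slope $1/6$ outside. Its slope is at least $1/6$ everywhere. Let $\tilde{\mathbf w}_t$ be the unique root of

$$S_t(\mathbf w)=\tfrac16\mathbf w+\sum_{j<t}\big(\tilde\mu(\mathbf w^\top x_j)-r_j\big)x_j.$$

Since $S_t$ is the gradient of a smooth, strongly convex function, gradient descent approximates this root in polynomial time. For $\delta\in(0,1)$, set

$$\Gamma=K\ln(1+TG^2),\qquad \rho=2+3\sqrt{\Gamma+2\ln(2/\delta)}+6\zeta\sqrt T,\qquad B=4TG^2+\rho G.$$

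---

**Algorithm 1** Optimistic objective adaptation

For $t=1,\dots,T$:

1. Receive the task and the baseline. Compute $\hat{\mathbf w}_t$ with $\|\hat{\mathbf w}_t-\tilde{\mathbf w}_t\|_{V_t}\le1$.
2. Define
$$F_t(h)=\hat{\mathbf w}_t^\top\big(\ell_t(h)-\ell_t(h_t')\big),\qquad g_t(h)=\rho V_t^{-1/2}\big(\ell_t(h)-\ell_t(h_t')\big).$$
3. Obtain $h_t$ from Algorithm 2, applied to $(F_t,g_t)$ with bound $B$, accuracy $\epsilon=T^{-1/2}$, failure probability $\delta/(2T)$ and parameter $\gamma$.
4. Submit $h_t$ and observe $r_t$.

---

**Theorem 1.** *Let $\gamma\in(0,1]$, and let $C$ be the enlargement factor of Algorithm 2 for the inputs in step 3. Under the assumptions above, with probability at least $1-\delta$,*

$$\Delta_T\le\sqrt T+(C+1)\rho\sqrt{2\Gamma T}=\tilde O\Big(\gamma^{-1}\big(K^{2+\gamma}\sqrt T+K^{3/2+\gamma}\zeta T\big)\Big).$$

*Here $\tilde O$ hides polylogarithmic factors in $K,T,G,1/\delta$. The algorithm uses $(2KTG\ln(e/\delta))^{O(1/\gamma)}$ evaluations and projections, and $d$ times a quantity of this form in arithmetic operations.*

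*Proof, given Theorem 2.* The slope bound on $\tilde\mu$ gives

$$(S_t(\mathbf w)-S_t(\mathbf w'))^\top(\mathbf w-\mathbf w')\ge\tfrac16\|\mathbf w-\mathbf w'\|_{V_t}^2.$$

Hence $\|\tilde{\mathbf w}_t-\mathbf w\|_{V_t}\le6\|S_t(\mathbf w)\|_{V_t^{-1}}$ for every $\mathbf w$. Taking $\mathbf w=0$ and using $\|x_j\|\le G$ gives $\|\hat{\mathbf w}_t\|\le4TG$. So $B$ bounds $F_t$, $g_t$ and their derivatives.

Now take $\mathbf w=\mathbf w_*$. Write $r_j=\mu(\mathbf w_*^\top x_j)+\zeta_j+\eta_j$, where $|\zeta_j|\le\zeta$ and $\eta_j$ is conditionally centered and $\frac12$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. [2011] states that, with probability at least $1-\delta/2$, for all $t$,

$$\Big\|\sum_{j<t}\eta_jx_j\Big\|_{V_t^{-1}}^2\le\tfrac14\big(\ln\det V_t+2\ln(2/\delta)\big).$$

We have $\ln\det V_{T+1}\le\Gamma$. We also have $\|\sum_{j<t}\zeta_jx_j\|_{V_t^{-1}}\le\zeta\sqrt T$, because $X(I+X^\top X)^{-1}X^\top\preceq I$ for every matrix $X$. On this event, therefore, $\|\hat{\mathbf w}_t-\mathbf w_*\|_{V_t}\le\rho$ for all $t\le T$.

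The vector $\xi_t=V_t^{1/2}(\mathbf w_*-\hat{\mathbf w}_t)/\rho$ is fixed before step 3, and

$$F_t+\xi_t^\top g_t=f_t-f_t(h_t').$$

Apply Theorem 2, conditionally on the past, in each round with $\|\xi_t\|\le1$. By a union bound, with overall probability at least $1-\delta$, every round satisfies

$$f_t(h_t)-f_t(h_t')\le F_t(h_t)+\|g_t(h_t)\|\le\min f_t-f_t(h_t')+\epsilon+(C+1)\|g_t(h_t)\|.$$

The regret in a round is also at most 1, so it is at most $\epsilon+(C+1)\rho\min\{1,\|x_t\|_{V_t^{-1}}\}$. Since $\det V_{t+1}=(1+\|x_t\|^2_{V_t^{-1}})\det V_t$ and $\min\{1,a\}\le2\ln(1+a)$,

$$\sum_{t}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2\Gamma.$$

Cauchy–Schwarz gives the regret bound. The size of $C$ and the running time follow from Theorem 2. ∎

**Remark 1** Taking $\gamma=1/\log_2(2K)$ gives regret $\tilde O(K^2\sqrt T)$ for $\zeta=0$, in quasi-polynomial time. For a fixed task, convexity shows that the average of $h_1,\dots,h_T$ has excess objective at most $\Delta_T/T$. This is a guarantee for pure exploration, although we do not claim that its dependence on $K$ is optimal.

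**Remark 2** Since the element objectives need not be convex, the theorem covers nonlinear trade-offs. Suppose the true measure is an unknown polynomial of degree at most $q$ in $k$ smooth losses, is convex in $h$, and satisfies the normalizations above. The $\binom{k+q}{q}$ monomials can then serve as element objectives. A measure that is only within $\zeta$ of some admissible $f_t$ in sup norm is also covered, whether or not it is convex. Its regret exceeds $\Delta_T$ by at most $2\zeta T$.

**Remark 3** For a fixed task with $h_t'=h_{t-1}$, only $O(\Gamma)$ distinct hypotheses need to be shown to the user. Start a new epoch whenever $\det V_t$ has more than doubled, which gives $O(\Gamma)$ epochs. At the start of an epoch, freeze $(\hat{\mathbf w},V)$ and call Algorithm 2 repeatedly, using each output as the next baseline. Stop when a call lowers $\hat{\mathbf w}^\top\ell$ by at most $\epsilon$. This takes at most $1+B/\epsilon$ calls, among which we divide the failure probability.

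Let $x$ be the feature difference between the last baseline and the last output. The proof above and the stopping rule show that both have excess objective at most $2\epsilon+(C+2)\rho\|x\|_{V^{-1}}$. Alternate between the two during the epoch. Within an epoch $V\preceq V_t\preceq2V$, and its first round costs at most 1. The order of the regret is therefore unchanged.

## 4 Tree Based Hypothesis Adaptation

We are given an estimated objective $F:\mathcal H\to\mathbb R$ and an uncertainty map $g:\mathcal H\to\mathbb R^K$. The true objective is $f=F+\xi^\top g$ for an unknown $\|\xi\|\le1$. Exact optimism would minimize the nonconvex function $F-\|g\|$. We look instead for a point at which $F-C\|g\|$ is at most about $\min f$.

Fix a target value $\tau$, and define the tangents at $z\in\mathcal H$ by

$$a_z(h)=F(z)-\tau+\nabla F(z)(h-z),\qquad b_z(h)=g(z)+\nabla g(z)(h-z).$$

By (A2), $a_z+\xi^\top b_z\le f-\tau$ on $\mathcal H$.

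The idea is as follows. A run of gradient descent that makes no progress produces an average $\bar a$ of tangents that is nonnegative on $\mathcal H$. If $f(h_*)<\tau$, the matching average $\bar b(h_*)$ must be nonzero. We give this run $2K$ children, each tilted by an amplified signed coordinate of $\bar b$. If the children also make no progress, one of them has a larger $\bar b(h_*)$ than its parent. This growth cannot continue for many generations.

It remains to connect lack of progress to the values of $F$ and $g$. For this, each node takes its tangents at a random merge of itself and its descendants. Integration by parts then turns the derivatives of $g$ into values of $g$.

Given $B\ge1$ and $\gamma,\epsilon,\delta\in(0,1]$, set

$$\kappa=(2K)^\gamma,\qquad c=\kappa\sqrt K,\qquad R=\lceil\log_\kappa(25B/\epsilon)\rceil,\qquad M=21cB.$$

Take the complete $2K$-ary tree of depth $R$. It has $n\le4K(25B/\epsilon)^{1/\gamma}$ nodes. Write $p(v)$ for the parent of $v$ and $\mathrm{ch}(v)$ for its children. The children $v'$ of each internal node carry the $2K$ labels $u_{v'}\in\{\pm e_1,\dots,\pm e_K\}$, one each. Finally, set

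$$\beta=2\ln\frac{16n^2M}{\epsilon},\qquad N=\Big\lceil\Big(\frac{64\beta n^3M}{\epsilon}\Big)^2\ln\frac e\delta\Big\rceil,\qquad C=33\,c\beta\sqrt K.$$

---

**Algorithm 2** Tree descent

For each $\tau\in\frac\epsilon2\mathbb Z\cap[-3B,3B]$, give every node an arbitrary hypothesis $y_v\in\mathcal H$ and weight $\lambda_v\in[0,1]$. Then repeat the following $N$ times.

1. Draw independent $s_v\in[1,3]$ with density proportional to $e^{-\beta|s-2|}$.
2. From the leaves upward, define masses $m_v$ and merged hypotheses $z_v\in\mathcal H$ by
$$(m_vz_v,\ m_v)=s_v\lambda_v\,(y_v,\ 1)+\tfrac12\sum_{v'\in\mathrm{ch}(v)}(m_{v'}z_{v'},\ m_{v'}). \tag{2}$$
If $m_v=0$, set $z_v=y_v$. Call all the points $z_v$ *visited*.
3. Form the affine functions
$$Q_v(h)=s_v\,a_{z_v}(h)-c\,s_{p(v)}\,u_v^\top b_{z_{p(v)}}(h),$$
omitting the second term at the root.
4. Update simultaneously, with $\Pi$ denoting projection:
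$$y_v\leftarrow\Pi_{\mathcal H}\Big(y_v-\frac{\nabla Q_v}{M\sqrt N}\Big),\qquad\lambda_v\leftarrow\Pi_{[0,1]}\Big(\lambda_v-\frac{Q_v(y_v)}{M\sqrt N}\Big).$$

**Output** the visited point, over all $\tau$, that minimizes $F-C\|g\|$.

---

**Theorem 2.** *Let $\mathcal H$ be nonempty, compact and convex, with diameter at most 1. Suppose $F$ and $g$ satisfy (A1), and $|F|,\|g\|,\|\nabla F\|,\|\nabla g\|\le B$. Fix any $\xi$ with $\|\xi\|\le1$ such that $f=F+\xi^\top g$, with derivative $\nabla F+\xi^\top\nabla g$, satisfies (A2). With probability at least $1-\delta$, Algorithm 2 returns $z$ with*

$$F(z)-C\|g(z)\|\le\min_{\mathcal H}f+\epsilon,\qquad C=O\big(\gamma^{-1}K^{1+\gamma}\ln(2KB/\epsilon)\big).$$

*The algorithm does not use $\xi$. It makes $(2KB/\epsilon)^{O(1/\gamma)}\ln(e/\delta)$ evaluations and projections.*

The size of $C$ and the operation count follow from the parameter choices. For the main claim, note that $|\min f|\le2B$. The grid therefore contains a value

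$$\tau\in[\min f+\epsilon/2,\ \min f+\epsilon],$$

and we analyze only this run. Call $z$ *optimistic* if $F(z)-C\|g(z)\|\le\tau$. It suffices to show that the run visits an optimistic point with probability at least $1-\delta$.

Put $\varphi=f-\tau$. We will use the bounds

$$|a_z|\le5B,\qquad\|b_z\|\le2B,\qquad m_v\le3n,\qquad |Q_v|\le M,\qquad\|\nabla Q_v\|\le M.$$

The first lemma concerns the total payoff of one iteration, $P=\sum_v\lambda_vQ_v(y_v)$.

**Lemma 1.** *Fix the state $(y_v,\lambda_v)_v$ at the start of an iteration. There is a function $Z$ of the state and the draws $(s_v)_v$ such that*

$$|Z|\le4\beta n^3M,\qquad|\mathbb EZ|\le\epsilon/8,$$

*and $P\ge Z$ whenever none of the points $z_v$ is optimistic.*

*Proof.* Let $A_v=a_{z_v}+\xi^\top b_{z_v}$ be the tangent of $\varphi$ at $z_v$. Grouping the terms of $P$ by the point at which the tangent is taken gives $P=U-D$, where

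$$U=\sum_vs_v\lambda_vA_v(y_v),\qquad D=\sum_vs_v\Big(\lambda_v\,\xi^\top b_{z_v}(y_v)+c\sum_{v'\in\mathrm{ch}(v)}\lambda_{v'}\,u_{v'}^\top b_{z_v}(y_{v'})\Big).$$

*Step 1: convexity bounds $U$ from below.* The function $A_v$ is affine, satisfies $A_v\le\varphi$, and equals $\varphi$ at $z_v$. By (2),

$$s_v\lambda_vA_v(y_v)=m_vA_v(z_v)-\tfrac12\sum_{v'\in\mathrm{ch}(v)}m_{v'}A_v(z_{v'})\ge m_v\varphi(z_v)-\tfrac12\sum_{v'\in\mathrm{ch}(v)}m_{v'}\varphi(z_{v'}).$$

Suppose no $z_v$ is optimistic. Then

$$\varphi(z_v)\ge F(z_v)-\tau-\|g(z_v)\|\ge(C-1)\|g(z_v)\|\ge0.$$

Each node has at most one parent. Summing over $v$ and writing $\Phi_v=m_vg(z_v)$, we get

$$U\ge\tfrac12\sum_vm_v\varphi(z_v)\ge\frac{C-1}2\sum_v\|\Phi_v\|. \tag{3}$$

*Step 2: $D$ is a sum of derivatives.* Let $m_0\ge0$, $\lambda>0$ and $z_0,y\in\mathcal H$. For $s\in[1,3]$, put $m(s)=m_0+s\lambda$ and $z(s)=(m_0z_0+s\lambda y)/m(s)$. Then $z'(s)=\lambda(y-z(s))/m(s)$, and $z(s)$ is either constant or a smooth regular parametrization of a segment. By (A1), $m(s)g(z(s))$ is absolutely continuous, and almost everywhere

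$$\frac d{ds}\big[m(s)g(z(s))\big]=\lambda g(z(s))+\lambda\nabla g(z(s))(y-z(s))=\lambda\,b_{z(s)}(y).$$

In (2), the pair $(m_vz_v,m_v)$ depends on $s_v$ only through $s_v\lambda_v(y_v,1)$. For a child $v'$, it depends on $s_{v'}$ only through $\frac12s_{v'}\lambda_{v'}(y_{v'},1)$. Hence

$$\partial_{s_v}\Phi_v=\lambda_vb_{z_v}(y_v),\qquad\partial_{s_{v'}}\Phi_v=\tfrac12\lambda_{v'}b_{z_v}(y_{v'}).$$

These identities are trivial when the relevant weight is zero. It follows that, almost surely,

$$D=\sum_v\Big(\partial_{s_v}\big[s_v\xi^\top\Phi_v\big]-\xi^\top\Phi_v+\sum_{v'\in\mathrm{ch}(v)}\partial_{s_{v'}}\big[2c\,s_vu_{v'}^\top\Phi_v\big]\Big). \tag{4}$$

*Step 3: integration by parts.* The density of each draw is $q(s)=\beta e^{-\beta|s-2|}/(2(1-e^{-\beta}))$. It satisfies $q'=-\beta\,\mathrm{sign}(s-2)\,q$ almost everywhere, and $q(1)+q(3)=\beta/(e^\beta-1)\le e^{-\beta/2}$. So every absolutely continuous $\psi$ on $[1,3]$ satisfies

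$$\big|\mathbb E\big[\psi'(s)-\beta\,\mathrm{sign}(s-2)\psi(s)\big]\big|\le e^{-\beta/2}\sup|\psi|. \tag{5}$$

Put $\sigma_v=\mathrm{sign}(s_v-2)$. Replacing each operator $\partial_{s_v}$ in (4) by multiplication by $\beta\sigma_v$ gives

$$D'=\sum_v\omega_v^\top\Phi_v,\qquad\omega_v=(\beta\sigma_vs_v-1)\xi+2c\beta s_v\sum_{v'\in\mathrm{ch}(v)}\sigma_{v'}u_{v'}.$$

Apply (5) to each bracket in (4), conditionally on the other draws. There are $n$ brackets bounded by $9nB$, and $n-1$ bounded by $18cnB$. Therefore

$$|\mathbb E[D'-D]|\le27cn^2Be^{-\beta/2}\le2n^2Me^{-\beta/2}=\epsilon/8.$$

*Step 4: comparison.* Each coordinate of $\sum_{v'}\sigma_{v'}u_{v'}$ has absolute value at most 2. Since $\beta,c\ge1$,

$$\|\omega_v\|\le3\beta+1+12c\beta\sqrt K\le16c\beta\sqrt K\le\frac{C-1}2.$$

If no $z_v$ is optimistic, (3) now gives $U\ge D'$, so $P\ge Z:=D'-D$. Finally, $|D|\le12cnB\le nM$ and $|D'|\le48c\beta\sqrt Kn^2B\le3\beta n^3M$, which bounds $|Z|$. ∎

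The next lemma turns this into a separate certificate at each node. A bar denotes the average over the $N$ iterations.

**Lemma 2.** *With probability at least $1-\delta$, either the run visits an optimistic point, or $\bar Q_v(h)\ge-\epsilon/4$ for every node $v$ and every $h\in\mathcal H$.*

*Proof.* By Lemma 1 and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\bar Z\ge-\frac\epsilon8-4\beta n^3M\sqrt{\frac{2\ln(1/\delta)}N}\ge-\frac\epsilon8-\frac{3\epsilon}{32}.$$

If no optimistic point is visited, then $\bar P\ge\bar Z$.

Consider projected gradient descent on a convex set of diameter at most 1, with affine losses whose gradients have norm at most $M$. With step size $1/(M\sqrt N)$, its average regret is at most $M/\sqrt N$ on every sequence [Zinkevich, 2003]. Apply this first to $\lambda_v$ and then to $y_v$. For all $\lambda\in[0,1]$ and $h\in\mathcal H$,

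$$\overline{\lambda_vQ_v(y_v)}\le\lambda\,\overline{Q_v(y_v)}+\frac M{\sqrt N}\le\lambda\,\bar Q_v(h)+\frac{2M}{\sqrt N}.$$

Sum over the nodes, taking $\lambda=1$ at one chosen node $v$ and $\lambda=0$ elsewhere. This gives

$$\bar Q_v(h)\ge\bar P-\frac{2nM}{\sqrt N}\ge\bar P-\frac\epsilon{32}\ge-\frac\epsilon4.\qquad∎$$

*Proof of Theorem 2.* We show that the second alternative of Lemma 2 is impossible. Suppose it holds. Let $h_*$ minimize $f$, so that $\varphi(h_*)\le-\epsilon/2$. Define

$$\bar a_v=\overline{s_va_{z_v}(h_*)},\qquad\bar b_v=\overline{s_vb_{z_v}(h_*)},\qquad\pi_v=\bar a_v+\epsilon/2.$$

By (A2) and $s_v\ge1$, we have $\bar a_v+\xi^\top\bar b_v\le-\epsilon/2$. Consequently

$$\pi_v\le\|\bar b_v\|\le6B\qquad\text{for every }v. \tag{6}$$

At the root $o$ we have $\bar a_o=\bar Q_o(h_*)\ge-\epsilon/4$, so $\pi_o\ge\epsilon/4$.

Every internal node $v$ has a child $v'$ with $u_{v'}^\top\bar b_v=\|\bar b_v\|_\infty\ge\|\bar b_v\|/\sqrt K$. The certificate at $v'$ reads $\bar a_{v'}-c\,u_{v'}^\top\bar b_v\ge-\epsilon/4$. With (6), this gives

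$$\pi_{v'}\ge\kappa\|\bar b_v\|+\epsilon/4\ge\kappa\pi_v.$$

Following such children from the root, we reach a leaf with $\pi_v\ge\kappa^R\epsilon/4\ge25B/4>6B$. This contradicts (6).

Thus an optimistic point is visited with probability at least $1-\delta$. The output $z$ then satisfies $F(z)-C\|g(z)\|\le\tau\le\min f+\epsilon$. ∎

## 5 The Limits of Reweighting

Algorithm 2 works with derivatives at intermediate hypotheses. We now show that a learner that sees only fully trained hypotheses and their merges can be exponentially less efficient.

A *trainer* takes a convex, coordinatewise nondecreasing function $\Psi:\mathbb R^K\to\mathbb R$ and returns a minimizer of $\Psi(\ell(h))$ over $\mathcal H$. This includes Equation 1 with $\mathbf w\ge0$, as well as Chebyshev scalarization.

A *reweighting learner* calls the trainer adaptively and may randomize. Its *available* hypotheses are the affine combinations of trained hypotheses that lie in $\mathcal H$. It may submit only these, and it learns about the task only through the trainer, the preferences, and the exact values of $\ell$ and $f$ at available hypotheses. The DL$^2$M algorithm of Ding and Zhou, with nonnegative weights and exact training, is such a learner.

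**Theorem 3.** *Let $K$ be even. For every reweighting learner making at most $N$ trainer calls, there are a task and a trainer with the following properties. The task satisfies the assumptions of Section 3, with linear element objectives, $\mathbf w_*\ge0$ and $G=O(K)$. With probability at least $1-Ne^{-K/16}$, every available hypothesis has excess objective $1/2$.*

*Proof.* Put $k=K/2$ and draw $\theta$ uniformly from $\{\pm1\}^k$. Let

$$\mathcal H=\{(\alpha,s)\in\mathbb R^k\times[0,1]:0\le\alpha_i\le1-s\ \text{ for all }i\}.$$

This is the convex hull of the face $\mathcal H_0=\{s=0\}$ and the apex $(0,1)$. For $i\le k$ and $e\in\{\pm1\}$, define

$$l^{i,e}(\alpha,s)=\frac1k\sum_j\alpha_j-\alpha_i+s\Big(\frac12-e\theta_i\Big).$$

Rescaling $\mathcal H$ to diameter 1 gives $G=O(K)$. Let $\mathbf w_*$ put weight $1/k$ on each $l^{i,\theta_i}$. Then $f=-s/2$, so every point of $\mathcal H_0$ has excess objective $1/2$. On $\mathcal H_0$, neither $\ell$ nor $f$ depends on $\theta$.

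First fix $\mathbf w\ge0$ with entries summing to 1. Write $p_i=w^{i,+}+w^{i,-}$ and $q_i=w^{i,+}-w^{i,-}$. Then

$$L^{\mathbf w}(\alpha,s)=\sum_i\Big(\frac1k-p_i\Big)\alpha_i+s\Big(\frac12-\theta^\top q\Big).$$

The minimum over $\mathcal H_0$ fails to be a global minimum only if

$$\theta^\top q>\tfrac12+\sum_i(p_i-1/k)_+.$$

Let $q'$ be $q$ with its entries clipped to $[-1/k,1/k]$. Since $|q_i|\le p_i$, we have $|q_i-q_i'|\le(p_i-1/k)_+$. The displayed event therefore implies $\theta^\top q'>1/2$. By Hoeffding's inequality, its probability is at most $e^{-k/8}=e^{-K/16}$.

Now fix $\Psi$, and let $h_\Psi$ be the minimum-norm minimizer of $\Psi\circ\ell$ over $\mathcal H_0$. By the optimality condition, $h_\Psi$ minimizes $L^{\mathbf w}$ over $\mathcal H_0$ for some $\mathbf w\in\partial\Psi(\ell(h_\Psi))$. Monotonicity gives $\mathbf w\ge0$, and both $h_\Psi$ and $\mathbf w$ can be chosen without reference to $\theta$.

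If $h_\Psi$ minimizes $L^{\mathbf w}$ over all of $\mathcal H$, the subgradient inequality shows that it also minimizes $\Psi\circ\ell$ over $\mathcal H$. This is automatic when $\mathbf w=0$. Otherwise we normalize $\mathbf w$, and it fails with probability at most $e^{-K/16}$. Let the trainer return $h_\Psi$ whenever it is a global minimizer.

Fix the learner's randomness and the preference noise. Simulate the learner against a mock trainer that always returns $h_\Psi$. All available hypotheses then stay in $\mathcal H_0$, so the simulated queries do not depend on $\theta$. By a union bound, the real run differs from the simulation with probability at most $Ne^{-K/16}$. Averaging over the fixed randomness, some value of $\theta$ satisfies the claim. ∎

In particular, a reweighting learner that trains once per round suffers regret $T/2$ with probability at least $1/2$ whenever $T\le\frac12e^{K/16}$. Theorem 1 applies to the same tasks. There is no conflict with the regret bound of Ding and Zhou, because in these tasks the value of the trained hypothesis is not linear in $\mathbf w$.

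## 6 Conclusion and Future Work

When the true objective is convex and lies in the span of $K$ known Lipschitz element objectives, it can be optimized from preferences in polynomial time. The regret grows as $\sqrt T$ and does not depend on the dimension of the hypotheses. Adapting nonnegative weights and retraining cannot achieve this in general. Theorem 2 makes no reference to preferences, so it can also serve as the planning step under other kinds of feedback that yield confidence ellipsoids.

The running time is a polynomial of high degree, and we make no claim of practical efficiency. The regret exceeds that of exact optimism by a factor $\tilde O(K^{1+\gamma})$, and we do not know how much of this factor is necessary in polynomial time. It also remains to treat true weights that change adversarially, and model classes that are not linear.
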